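# Limit Sets and Undecidable Convergence of Off-Policy LSTD(λ) When the Solution Is Not Unique

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite Markov decision process, under irreducibility and coverage conditions, off-policy LSTD(λ) converges almost surely if the projected Bellman equation has a unique solution. If there are several solutions, its limit points are known to be solutions. We show how little more can be said.

Fix a rational discount factor $\alpha\in(0,1)$, a rational $\lambda\in(0,1)$ and a bound $\bar\rho$ on the importance ratios, and start the algorithm from zero. If $\alpha^2\bar\rho\le1$, the solution is always unique. If $\alpha^2\bar\rho>1$, the solution set can be a line, and every closed subset of that line containing the origin occurs as the almost sure set of limit points. In the same range, deciding almost sure convergence on a given rational instance is $\Pi^0_3$-complete. Both constructions have bounded traces and a fixed number of features. They also tolerate a polynomially decaying ridge term, with the number of features depending on its exponent.

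## 1. Overview

In off-policy evaluation, a trajectory generated by a behavior policy is used to approximate the discounted cost of a target policy. Let $P$ and $Q$ be the transition matrices that these policies induce on the state-action pairs of a finite Markov decision process (MDP), and let $\rho_{ij}=q_{ij}/p_{ij}$. Given features $\phi(i)$, costs $g(i,j)$ and a trajectory $(i_t)$ of $P$, the off-policy LSTD(λ) algorithm of Bertsekas & Yu (2009), started from zero, computes

$$Z_t=\lambda\alpha\rho_{i_{t-1}i_t}Z_{t-1}+\phi(i_t),\qquad Z_0=0,\tag{1}$$

$$b_t=\frac1{t+1}\sum_{k=1}^tZ_k\,g(i_k,i_{k+1}),\qquad C_t=\frac1{t+1}\sum_{k=1}^tZ_k\big(\alpha\rho_{i_ki_{k+1}}\phi(i_{k+1})-\phi(i_k)\big)'.\tag{2}$$

Its output $r_t$ solves $C_tr+b_t=0$.

Yu (2010; 2012) proved that $(C_t,b_t)$ converges almost surely to the coefficients $(\bar C,\bar b)$ of the projected Bellman equation, assuming only that $P$ is irreducible and allows every transition of $Q$. Two conclusions about the output follow. If $\bar C$ is invertible, then $r_t$ converges. Otherwise, every limit point of $r_t$ is a solution.

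One might hope to close the gap between these conclusions, by describing the set of limit points or by replacing invertibility with a checkable necessary and sufficient condition. We show that the limit set has no general structure beyond being closed (Theorem 1), and that no checkable condition exists, even with an oracle for the halting problem (Theorem 2). Both phenomena begin exactly when the ratio bound exceeds $\alpha^{-2}$.

The closest earlier work is that of Wang & Bertsekas (2013; 2014). They show that iterative methods for singular systems can lose convergence when the coefficients are simulated, and they give stabilization schemes. Perdomo et al. (2023) show that, under realizability, invertibility characterizes when LSTD and related estimators can identify the value function. Wu et al. (2025) give necessary and sufficient linear-algebraic conditions for the convergence of expected TD and fitted Q-iteration, including singular cases. Na & Lee (2026) analyze a regularized gradient-TD method in the singular case. Theorem 2 rules out a criterion like that of Wu et al. for the sample paths of LSTD(λ).

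Undecidability for a dynamical system is usually proved by making a nonlinear map simulate a machine step by step (Moore, 1990; Blondel et al., 2001). That route is unavailable here. The policies are fixed, the recursions are linear, and $r_t$ never affects later updates. In our construction, the trajectory instead writes a random word into the digits of the trace, and solving the linear equation *tests* that word.

We borrow four ideas:

- encoding computations by two shifted digit strings (Endrullis et al., 2017);
- evaluating polynomials by linear algebra (Valiant, 1979);
- storing an infinite sequence in a real parameter (Siegelmann & Sontag, 1994);
- obtaining positive drift from features that grow along a path, as in the classical divergence examples for TD (Tsitsiklis & Van Roy, 1997).

The main work is to realize an exact test within Eqs. (1)–(2), despite sampling noise, while controlling the output at all other times.

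Section 2 fixes the setting. Section 3 states the results and the proposition behind them. Section 4 contains the proofs.

## 2. Notation and Specifications

Throughout, $\alpha,\lambda\in(0,1)$ and $\bar\rho\ge1$ are fixed rationals, and $\beta=\lambda\alpha$. An *instance* consists of a finite MDP, two stationary policies, an initial pair $i_0$, and a feature matrix $\Phi$ with rows $\phi(i)'$. It is *rational* if all its data are rational. Every instance is required to satisfy the following.

**Assumption 1.** *$P$ is irreducible, $q_{ij}\le\bar\rho\,p_{ij}$ for all $i,j$, and $\Phi$ has full column rank.*

Let $\Xi$ be the diagonal matrix of stationary probabilities of $P$. Theorem 3 of Yu (2010) gives, almost surely (a.s.), $b_t\to\bar b$ and

$$C_t\to\bar C=\Phi'\Xi\sum_{m\ge0}(\beta Q)^m(\alpha Q-I)\Phi.\tag{3}$$

The *solution set* is $\{r:\bar Cr+\bar b=0\}$.

To cover common implementations, we allow a ridge term. Define

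$$r_t=-(C_t-\delta_tI)^\dagger b_t,\tag{4}$$

where $\dagger$ denotes the pseudoinverse and $(\delta_t)$ is a fixed deterministic sequence.

**Assumption 2.** *$0\le\delta_t=O(t^{-c})$ for some $c\in(0,1/2)$.*

This includes the plain algorithm, $\delta_t=0$, and the usual recursive implementation, $\delta_t=\epsilon/(t+1)$. Put

$$d=\lceil24/c\rceil,\qquad N=d+64.$$

For both of these implementations we may take $c=1/3$ and $N=136$.

We write $e_a$ for a coordinate vector and $r(a)$ for a coordinate. In almost sure statements, the constants in $O(\cdot)$ and $\asymp$ may depend on the sample path.

## 3. Main Results

### 3.1. Limit Sets and the Convergence Problem

Our first result is a converse to the statement that limit points are solutions.

**Theorem 1.** *Let Assumption 2 hold and let $\alpha^2\bar\rho>1$. There is one finite MDP, with fixed policies and initial pair, that has the following property. For every closed set $K\subset\mathbb R$ containing $0$, some real feature matrix with $N$ columns gives an instance in which:*

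1. *the traces are bounded by a deterministic constant;*
2. *the solution set is the line $\mathbb Re_1$;*
3. *almost surely, the set of limit points of $(r_t)$ is exactly $Ke_1$.*

For example, the limit set can consist of two points, or be a Cantor set.

Recall that a problem is in $\Pi^0_3$ if it can be written as $\forall k\,\exists m\,\forall n\,R$ with $R$ decidable. A $\Pi^0_3$-complete problem remains undecidable given an oracle for the halting problem.

**Theorem 2.** *Let Assumption 2 hold.*

*(i) If $\alpha^2\bar\rho\le1$, then on every instance $\bar C$ is invertible and $r_t$ converges a.s.*

*(ii) If $\alpha^2\bar\rho>1$ and $(\delta_t)$ is a computable rational sequence, then deciding whether $r_t$ converges a.s. on a given rational instance is $\Pi^0_3$-complete. Hardness holds already for instances with $N$ features, bounded traces and solution set $\mathbb Re_1$, on which $r_t\to0$ in probability, and on which either $r_t\to0$ a.s. or $r_t$ diverges a.s.*

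Part (i) is a standard contraction argument, included to locate the threshold. By part (ii), every sufficient condition for convergence that has mechanically checkable certificates misses some convergent instance. The same is true for divergence. If $\lambda<\alpha$, both constructions can also satisfy the restrictive condition $\lambda\alpha\bar\rho<1$ of Bertsekas & Yu (2009).

The pseudoinverse is not responsible for these results. In both constructions, the sample equation is a.s. solvable for all large $t$. If $\delta_t=\epsilon/(t+1)$ with $\epsilon>0$, its solution is also unique for all large $t$.

The instances are singular by design, and we use exact arithmetic and a specified initial condition. We make no claim for $\lambda=0$. Nor do the theorems cover regularization of the normal equations: our instances have $b_t=O(1/t)$, so the minimizer of $\|C_tr+b_t\|^2+\|r\|^2/t$ tends to zero on them.

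### 3.2. Polynomial Tests Realized by the Algorithm

Both theorems come from one construction. Let $\mathcal M$ be the following set of 64 monomials in the variables $\tau,x,y$:

$$\tau^{21},\qquad \tau^a\xi\quad(0\le a\le20,\ \xi\in\{1,x,y\}).$$

A *program* consists of:

- a regular language $\mathcal L$ over a finite alphabet $\Sigma$;
- polynomials $f_*$ and $f_\sigma$, $\sigma\in\Sigma$, in the real span of $\mathcal M$;
- an integer $B\ge\beta^{-1540}$ and a rational $p>0$ with $(|\Sigma|+1)p\le1-\alpha$.

To a word $w=\sigma_1\cdots\sigma_\ell$ it assigns the polynomial

$$F_w=f_*+\sum_{k=1}^\ell B^{-k}f_{\sigma_k}.$$

Let $(x_j)$ and $(y_j)$ be independent simple random walks started at zero. Independently of them, let $w_1,w_2,\dots$ be i.i.d., equal to $w\in\mathcal L$ with probability $p^{|w|+1}$ and undefined with the remaining probability. The construction below realizes this law and shows that

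$$\mathbf P(w_j\text{ is defined and }|w_j|\ge\ell)\le(|\Sigma|p)^\ell.\tag{5}$$

**Proposition 1.** *Let Assumption 2 hold and let $\alpha^2\bar\rho>1$. Each program has an associated instance with $N$ features, bounded traces and solution set $\mathbb Re_1$. Its trajectory splits into rounds $j=1,2,\dots$, which generate $(w_j,x_j,y_j)$ with the law above. A round with $w_j$ defined contains one test time. The walks are independent of the words, round lengths and test times. Almost surely:*

*(a) At all large non-test times, the sample equation is solvable and $r_t=O(1/t)$. At the end of each round, $r_t=0$.*

*(b) There are $\tau_j\asymp j$ and $\eta_j=O(1/j)$ with the following property. Put $F_j=F_{w_j}(\tau_j,x_j,y_j)$. If $j$ is large and $F_j+\eta_j\ne0$, then at the test time $t$ of round $j$ the matrix $C_t-\delta_tI$ is invertible, and*

$$r_t(1)=\frac1{F_j+\eta_j},\qquad r_t(a)=O\big(t^{-c}(1+|r_t(1)|)\big)\quad(a\ne1).$$

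*Only $\Phi$ depends on the polynomials. If their coefficients are rational, the instance is rational and computable from the program. If $\delta_t=\epsilon/(t+1)$ with $\epsilon>0$, the solution in (a) can be made unique.*

## 4. Details of Analysis

### 4.1. Proof of Proposition 1

Write $A=(t+1)C_t$ and $\hat b=(t+1)b_t$ for the running sums in Eq. (2). Index the features by *chain indices* $1,\dots,d$ and by *registers*, which are the monomials in $\mathcal M$. The constant monomial is written $\tau^0$. We identify a polynomial with its vector of coefficients on the registers.

The MDP is a directed graph whose edges are actions with deterministic outcomes. Unless stated otherwise, a state has one action, whose ratio is therefore 1, and features and costs are zero.

**Resets.** A reset is a state with a self-loop and an exit. The behavior policy takes the loop with probability $\alpha$, and the target policy always takes it. The exit has ratio zero, so it sets the trace to zero.

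Each of the next three operations is placed between resets.

**Single steps.** An action with feature $he_a$ and cost $g$ adds $-h^2$ to $A(a,a)$ and $hg$ to $\hat b(a)$. Every nonnegative rational is a sum of four rational squares. Four cost-free steps can therefore subtract any such number from a diagonal entry. We call this *padding*.

**Off-diagonal additions.** To add $s$ to $A(a,b)$, where $a\ne b$, use two consecutive actions with features $e_a$ and $he_b$, where $h=s/(\alpha-\beta)$. The entry changes by $s/(1-\lambda)$ at the first step, and by $s$ in total. The only other changes are $-1$ in $A(a,a)$ and $-h^2$ in $A(b,b)$.

**Pumps.** This is the only operation that needs $\alpha^2\bar\rho>1$.

**Lemma 1.** *For each index $a$, there is an operation of bounded length, with rational data and ratios at most $\bar\rho$, that changes only $A(a,a)$ and increases it in expectation.*

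*Proof.* Choose a rational $s>1/\alpha$ with $s^2\le\bar\rho$. Begin with an action with feature $e_a$. At each of the steps $k=1,\dots,L$, offer a choice between quitting and continuing with feature $s^ke_a$. The behavior policy continues with probability $s^{-2}$, and the target policy always continues.

The action with feature $s^ke_a$ is reached with probability $s^{-2k}$. The trace there is $s^kS_ke_a$, where $S_k=\sum_{m=0}^k(\beta s)^m$. The expected change in $A(a,a)$ is therefore

$$(\alpha s-1)\sum_{k<L}S_k-S_L=(1-\lambda)\alpha s\sum_{k<L}S_k-(L+1),$$

where we used $S_{k+1}=1+\beta sS_k$. Since $\beta s>\lambda$, this is at least $(\alpha s-1)L-O(1)$, which is positive for large $L$. ∎

**Writing into the trace.** A *burst* $W(v)$ consists of three forced actions with features $0,v,-v/\beta$. It is always followed by an action with zero feature.

**Lemma 2.** *Let $z$ be the trace at the first step of $W(v)$, and let $\kappa=\lambda^{-1}+\beta^{-2}$. The trace at the third step is $\beta^2z+(\beta-\beta^{-1})v$. The total changes in $A$ after one, two and three steps are*

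$$\alpha zv',\qquad-\beta zv'-(1+\lambda^{-1})vv',\qquad-\kappa vv'.$$

*Proof.* The three traces are $z$, $\beta z+v$ and $\beta^2z+(\beta-\beta^{-1})v$. In Eq. (2) they multiply $\alpha v'$, $-(1+\lambda^{-1})v'$ and $v'/\beta$, respectively. Sum these products. ∎

Thus the incoming trace appears in $A$ during a burst and disappears when the burst ends. The pair $W(u),W(-\beta^3u)$ multiplies the trace by $\beta^6$ and changes $A$ by $-\kappa(1+\beta^6)uu'$.

Given a register vector $f$, put $v=f/(\beta-\beta^{-1})$ and choose a rational $h>v'v$. Let $I_{\mathcal M}$ be the identity on the registers. An $LDL'$ factorization and the four-square theorem give

$$hI_{\mathcal M}-vv'=(1+\beta^6)\sum_{k=1}^{256}u_ku_k',$$

with register vectors $u_k$ that are rational if $f$ is. The *block* for $f$ consists of the 256 corresponding pairs followed by $W(v)$. It takes 1539 steps, maps the trace $z$ to $\beta^{1539}z+f$, and changes $A$ by $-\kappa hI_{\mathcal M}$.

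**A round.** The MDP repeats five stages, separated by resets. The initial pair is the exit of the reset preceding stage 1.

1. Add 1 to $A(a,a+1)$ for each $a<d$. Toss two fair signs, with both policies agreeing. Add the first to every entry $A(\tau^{a+1},\tau^ax)$ and the second to every entry $A(\tau^{a+1},\tau^ay)$. In round $j$, these entries then equal $x_j$ and $y_j$.

2. Add 1 to every entry $A(\tau^{a+1},\tau^a)$ and to $A(d,\tau^{21})$. Next add 1 to $A(d,1)$, which we call the *guard*. Then add $-1$ to $\hat b(\tau^0)$. Pad so that stages 1 and 2 together lower all register diagonal entries equally.

3. Run a complete deterministic automaton for the reversal of $\mathcal L$, keeping only its reachable states. Each state has one action per letter and a quit action. Accepting states also have a test action. Each letter or test action has behavior probability $p$ and target probability $\rho_0p$, where $\rho_0=\beta^{-1540}/B\le1$. Quitting takes the remaining probability and ends the stage. A letter $\sigma$ is followed by the block for $f_\sigma$ and then by the next automaton state. The test action is followed by the block for $f_*$ and the two bursts
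$$W\Big(\frac{\beta^4}{1-\beta^2}e_d\Big),\qquad W\Big(\frac1{\alpha\beta^4}e_1\Big),$$
which end the stage. The *test time* is the first step of the last burst.

4. Cancel the off-diagonal additions and the addition to $\hat b$ made in stage 2, in reverse order. Pad so that this stage lowers all register diagonal entries equally.

5. For each chain index $a$, apply enough pumps to make the expected change of $A(a,a)$ over the whole round positive. Then pad to make that expectation zero.

The expectations in stage 5 are computable rationals that do not depend on the polynomials. Indeed, stage 3 affects the chain diagonal only through its last two bursts, and the probability of reaching them is an absorption probability of a finite rational chain.

The graph is strongly connected, and every action has positive behavior probability. A nonzero multiple of every coordinate vector occurs as a feature. Outside pumps, all ratios are at most $1/\alpha$. Assumption 1 follows. The traces are bounded because $\beta\rho\le\lambda$ outside pumps, while pumps have bounded length and begin after resets.

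Stage 3 tests $w$ with probability $p^{|w|+1}$ and satisfies Eq. (5). The signs affect neither the words nor the timing.

**The matrix at a general time.** Rounds are i.i.d. with finite mean length, so $t\asymp j$ during round $j$. Each chain diagonal entry has bounded, centered, i.i.d. increments over rounds, and varies by a bounded amount within a round. Each round lowers the register diagonal by a positive amount with finite mean.

Put $M=A-(t+1)\delta_tI$. By the strong law, the law of the iterated logarithm and Assumption 2, almost surely the following holds for all large $t$.

- A chain row $a<d$ has only the entries $M(a,a)=O(t^{1-c})$ and $M(a,a+1)\asymp t$.
- Row $d$ has only $M(d,d)=O(t^{1-c})$, the guard, and $M(d,\tau^{21})=O(1)$.
- The register submatrix has negative diagonal entries of order $t$ and off-diagonal entries $O(t^{1-c})$. All other entries in register rows are $O(1)$.
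- The vector $\hat b$ is $0$ or $-e_{\tau^0}$.

These statements include times inside bursts, by Lemma 2 and the boundedness of the trace. Dividing by $t$ and using Eq. (3), we see that $\bar b=0$ and that the nonzero entries of $\bar C$ are exactly the chain superdiagonal and the register diagonal. The solution set is therefore $\mathbb Re_1$.

Now suppose $Mr+\hat b=0$. The first $d-1$ rows give

$$r(a)=O(t^{-c(a-1)})\,r(1)\quad(a\le d),\qquad M(d,d)r(d)=\omega_tr(1),\tag{6}$$

where $\omega_t$ depends only on $M$ and satisfies $\omega_t=O(t^{1-cd})=O(t^{-23})$. This is the purpose of the chain: it makes the noise from the pumps negligible. The register submatrix is diagonally dominant, so the register part of $r$ satisfies

$$\|r_{\mathcal M}\|=O\big((\|\hat b\|+|r(1)|)/t\big).\tag{7}$$

**Test times.** After the block for $f_*$, the trace is $F_w$. At the test time it is $\beta^4(F_w-e_d)$. By Lemma 2, this step adds $(F_w-e_d)e_1'$ to $A$. The guard becomes zero, and the register rows and row $d$ read

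$$(-\tau_jI_{\mathcal M}+H)r_{\mathcal M}+F_w\,r(1)=e_{\tau^0},\qquad \omega_tr(1)+r(\tau^{21})=0.\tag{8}$$

Here $-\tau_j$ is the common register diagonal entry of $M$. The only nonzero entries of $H$ are $H(\tau^{a+1},\tau^a\xi)=\xi$, evaluated at $(x_j,y_j)$.

Let $u$ be the vector of the values of the monomials at $(\tau_j,x_j,y_j)$. Then

$$u'(-\tau_jI_{\mathcal M}+H)=-\tau_j^{22}e_{\tau^{21}}',\qquad u'F_w=F_j.$$

Multiplying the first equation in (8) by $u'$ and using the second gives

$$(F_j+\eta_j)\,r(1)=1,\qquad\eta_j=\tau_j^{22}\omega_t=O(1/j).$$

If $F_j+\eta_j\ne0$, the same calculation for the homogeneous system, with Eqs. (6)–(7), shows that $M$ is invertible. This proves (b).

**Other times.** One step after a test, the guard equals $1+\lambda$. Its only other nonzero values are $1$, $1/(1-\lambda)$ and $-\lambda/(1-\lambda)$. Whenever it is nonzero, row $d$ and Eqs. (6)–(7) give $r=O(\|\hat b\|/t)$. Applied to the homogeneous system, this estimate also proves invertibility.

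If the guard is zero at a non-test time, the order of operations ensures that $\hat b=0$. Then $r_t=0$ solves the equation. This proves (a).

At these last times, $M$ is triangular: list the chain first, and then the registers by decreasing power of $\tau$. Each step changes a chain diagonal entry of $A$ by one of finitely many rationals. These entries therefore lie in $m^{-1}\mathbb Z$ for a computable integer $m$. If $\delta_t=\epsilon/(t+1)$ with $0<\epsilon<1/m$, then $M$ is invertible for large $t$. Any $\epsilon>0$ reduces to this case, because multiplying all features and costs by $S$ has the same effect on Eq. (4) as dividing $\epsilon$ by $S^2$. ∎

### 4.2. Proof of Theorem 1

For a digit string $U$, write $[U]=\sum_kU_kB^{-k}$.

**The program.** Fix an even $B\ge\max\{4,\beta^{-1540}\}$. A word of length $\ell$ has a track $U$ of bits, a track $V$ of digits in $\{0,\dots,B-1\}$, and a mark on its last letter. We require that $U$ end in 1 and contain at least two 1's, and that $V$ vanish after the position of the second-to-last 1 of $U$. This language is regular. For parameters $\theta,\zeta\in(0,1)$, take

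$$F_w=\tau^6y+\tau^3(1-xB^{-\ell})+\tau(\theta-[U])+x(\zeta-[V]).\tag{9}$$

Choose an admissible $p$ with $|\Sigma|p\le B^{-5}$. The parameters enter only $f_*$, so the MDP and the law of $(w_j,x_j,y_j)$ do not depend on them. By Eq. (5) and the Borel–Cantelli lemma, a.s.

$$B^{|w_j|}\le j^{1/4}\quad\text{in all large test rounds}.\tag{10}$$

**The parameters.** Reciprocals of nonzero elements of $\mathbb Z[1/B]$ are dense in $\mathbb R$. We can therefore choose nonzero $a_h\in\mathbb Z[1/B]$ such that the real limit points of $(1/a_h)$ form exactly $K$. We will set

$$\theta=\sum_h(B^{-m_h}+B^{-2m_h}),\qquad\zeta=\frac12+\sum_ha_hB^{-2m_h}.$$

Choose integers $m_h$ and $J_h$ inductively, starting from $m_0=J_0=1$. First take $m_h\ge3m_{h-1}$ so large that

$$a_hB^{m_h}\in\mathbb Z,\qquad B^{-m_h/2}\le|a_h|\le B^{m_h/2},\qquad B^{m_h}\ge2J_{h-1}B^{2m_{h-1}}.$$

The partial sum $\zeta_h=\frac12+\sum_{k<h}a_kB^{-2m_k}$ lies in $(0,1)\cap B^{-m_h}\mathbb Z$. Let $w^h\in\mathcal L$ be the word of length $2m_h$ whose bit track $U^h$ has its 1's at the positions $m_k,2m_k$ for $k\le h$, and whose digit track has value $\zeta_h$.

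The planar walk $(x_j,y_j)$ is recurrent. Since $B$ is even, it visits $(B^{2m_h},0)$ infinitely often. Choose $J_h$ such that, with probability at least $1-2^{-h}$, some round $j\le J_h$ satisfies

$$w_j=w^h,\qquad(x_j,y_j)=(B^{2m_h},0).\tag{11}$$

Almost surely, such a round exists for every large $h$.

Put $\Delta_h=\theta-[U^h]$, so that $0<\Delta_h\le2B^{-m_{h+1}}$. Our choices give

$$J_h\Delta_h\le B^{-2m_h},\qquad B^{2m_h}(\zeta-\zeta_h)=a_h+O(B^{-2m_h}).\tag{12}$$

**Tests that fail.** Consider a large test round, and use Eq. (10) and $|x_j|\le j$.

- If $y_j\ne0$, the first term of Eq. (9) has order at least $j^6$, and the others are $O(j^4)$.
- If $y_j=0$ and $x_j\ne B^\ell$, the second term has order at least $j^{11/4}$, and the others are $O(j)$.
- Suppose $(x_j,y_j)=(B^\ell,0)$ and $U$ is none of the $U^h$. Then either $U$ is not a prefix of the expansion of $\theta$, or it is a prefix of some length $m_h$. In both cases $|\theta-[U]|\ge B^{-2\ell}$. The third term has order at least $j^{1/2}$, and the fourth is at most $j^{1/4}$ in absolute value.

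Along all these rounds, $|F_j|\to\infty$.

**The remaining tests.** Every other test round has a *level* $h$, meaning that $U=U^h$ and $(x_j,y_j)=(B^{2m_h},0)$. In such a round,

$$F_j=\tau_j\Delta_h+B^{2m_h}(\zeta-[V]).$$

Call the round *early* if $j\Delta_h\le B^{-2m_h}$, *late* if $j\Delta_h\ge B^{4m_h}$, and *intermediate* otherwise.

The planar walk is at any given point at time $j$ with probability $O(1/j)$. By Eq. (5), the expected number of intermediate rounds of level $h$ is thus $O\big(B^{-10m_h}(1+6m_h\log B)\big)$. This is summable in $h$, so a.s. there are only finitely many intermediate rounds.

Along late rounds, $j\Delta_h\to\infty$ and $B^{2m_h}\le(j\Delta_h)^{1/2}$. Hence $F_j\to\infty$ along them.

Each level has finitely many early rounds, so $h\to\infty$ along early rounds. Since $j\ge x_j=B^{2m_h}$, Eq. (12) gives

$$F_j+\eta_j=a_h+\nu B^{m_h}+O(B^{-2m_h}),\qquad\nu=B^{m_h}(\zeta_h-[V])\in\mathbb Z.$$

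If $\nu\ne0$, this tends to infinity in absolute value. If $\nu=0$, it is nonzero for large $h$, and Proposition 1 gives

$$r_t(1)=1/a_h+O(B^{-m_h}).$$

By Eqs. (11)–(12), this last case occurs for every large $h$.

The limit points of $r_t(1)$ therefore form the set $K\cup\{0\}=K$. By Proposition 1, the other coordinates tend to zero along every subsequence on which $r_t(1)$ is bounded. ∎

### 4.3. Proof of Theorem 2

**Part (i).** Use the inner product weighted by $\Xi$. Pointwise, $(Qf)^2\le Q(f^2)\le\bar\rho P(f^2)$, so $\|\alpha Qf\|\le\|f\|$. For $f=\Phi r$, Eq. (3) gives

$$r'\bar Cr=-\|f\|^2+(1-\lambda)\sum_{m\ge0}\lambda^m\langle f,(\alpha Q)^{m+1}f\rangle.$$

Each inner product is at most $\|f\|^2$. If $\bar Cr=0$, all of them equal $\|f\|^2$, which forces $\alpha Qf=f$. Then $f=0$ and $r=0$. So $\bar C$ is invertible, and convergence follows from Yu's theorem.

**Membership in $\Pi^0_3$.** By the Cauchy criterion, almost sure convergence is equivalent to

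$$\forall k\ \exists T\ \forall T'\ge T:\qquad\mathbf P\Big(\max_{T\le t\le T'}\|r_t-r_T\|_\infty>1/k\Big)\le1/k.$$

On a rational instance, this probability is a computable rational.

**A hard problem.** Consider deterministic Turing machines with a tape that is infinite to the left and a distinguished *signal* state. The input occupies the rightmost cells, the head starts at the right end, and blanks are never written. We reduce from the question:

> For every $n\ge1$, does the machine signal only finitely often on input $1^n$?

This question is $\Pi^0_3$-hard. Indeed, finiteness of a recursively enumerable set is $\Sigma^0_2$-complete (Soare, 1987, Chap. IV). Any $\Pi^0_3$ statement is therefore effectively equivalent to the finiteness of all sets in a uniformly enumerable sequence. Let the machine enumerate the $n$th set and signal at each new element.

**The program.** We adapt the shift encoding of Endrullis et al. (2017). Write a configuration as a string with one symbol per cell in a finite right-hand portion of the tape, recording the machine state in the scanned cell. Identify these symbols and a separator $\#$ with distinct positive digits. A word of $\mathcal L$ has two tracks,

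$$U=u_1\#\,u_2\#\cdots u_H\#\,0^{|v_H|+1},\qquad V=0^{|u_1|+1}\,v_1\#\,v_2\#\cdots v_H\#,$$

where $H\ge2$ and:

- $u_1$ is an initial configuration for some input $1^n$;
- for $h<H$, the strings $v_h$ and $u_{h+1}$ have equal length, and one machine step takes $v_h$ to $u_{h+1}$;
- $v_H$ is in the signal state and has no blank, except possibly in the scanned cell.

The strings $v_h$ and $u_{h+1}$ occupy the same positions, and a machine step is local. Hence $\mathcal L$ is regular.

Let $\ell$ be the length of the word and let $k=|u_1|+1$. Mark the first separator, the first input symbol and the last letter. These are at positions $k$, $k-n$ and $\ell$, and the marked language is still regular. Using the marks, define

$$F_w=\tau^{20}(1-xB^{-k})+\tau^{10}([U]-x[V])+xB^{n-k}+\tau B^{-\ell}.\tag{13}$$

Take $p=1/m$ and $B=m^3$, where the integer $m\ge|\Sigma|^2$ exceeds every digit and is large enough to make this a program.

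Call $w$ *valid* if $[U]=B^k[V]$. By uniqueness of finite base-$B$ expansions, this holds exactly when $u_h=v_h$ for every $h$. A valid word thus records a computation ending in a signal, and the condition on blanks determines its width. Consequently, the valid words with input $1^n$ correspond bijectively to the positive times at which the machine signals on that input. They satisfy $\ell=(H+1)k\ge3k$.

By Eq. (5), $\mathbf P(B^{|w_j|}>j^7)\le j^{-7/6}$. Hence a.s. $B^{|w_j|}\le j^7$ in all large test rounds. In such a round:

- if $x_j\ne B^k$, the first term of Eq. (13) has order at least $j^{13}$, and the others are $O(j^{11})$;
- if $x_j=B^k$ and $w_j$ is invalid, the second term has order at least $j^3$, and the others are $O(j)$.

In both cases $|F_j|\to\infty$. Call the other test rounds *successful*. In a successful round,

$$F_j=B^n+\tau_jB^{-\ell}.\tag{14}$$

By Proposition 1, almost surely $r_t\to0$ along all times other than successful tests.

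**Every input produces finitely many signals.** Fix $n_0$. There are finitely many valid words with $n\le n_0$, and for each of them Eq. (14) tends to infinity with $j$. All other successful rounds have $F_j\ge B^{n_0}$. Since $n_0$ is arbitrary, $r_t\to0$ a.s.

**Some input produces infinitely many signals.** There are then valid words with a common $n$ and arbitrarily large $\ell$. For such a word $w$, let $E_w$ be the event that some round $j\le B^\ell$ has $w_j=w$ and $x_j=B^k$. We claim that $\mathbf P(E_w)\to1$ as $\ell\to\infty$.

Let $T_h$ be the first passage time of simple random walk to level $h\ge1$. The reflection principle gives $\mathbf P(T_h>J)=O(h/\sqrt J)$. A return time has the law of $1+T_1$. The time of the $(\nu+1)$st visit to $B^k$ therefore has the law of $\nu+T_{B^k+\nu}$.

Take $\nu=\lceil B^{2\ell/5}\rceil$. Since $k\le\ell/3$, these visits all occur by round $B^\ell$ with probability $1-O(B^{-\ell/10})$. At each visit, independently, $w$ is tested with probability $p^{\ell+1}=B^{-(\ell+1)/3}$. As $\nu p^{\ell+1}\to\infty$, the claim follows.

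Almost surely, then, infinitely many of the events $E_w$ occur. Distinct words occupy distinct rounds, and in these rounds

$$B^n\le F_j\le B^n+\tau_j/j=O(1).$$

Thus $\limsup_tr_t(1)>0$ a.s. Since $r_t=0$ at the end of every round, $r_t$ diverges a.s. The instance is computable from the machine, so this proves hardness.

**Convergence in probability.** Condition on the words and the timing of all rounds. If $t$ lies in round $j$, it is a successful test only if $x_j$ takes one specified value. This has conditional probability $O(j^{-1/2})$. Since $j\to\infty$ a.s. as $t\to\infty$, the probability that $t$ is a successful test tends to zero. Hence $r_t\to0$ in probability in both cases. ∎
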